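# On the Optimal Generalization Bound of Non-Expansive Tanh Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider vanilla tanh Recurrent Neural Networks (RNNs) of width $d$, with inputs and weight matrices of norm at most one. Chen, Li and Zhao bound their generalization gap at margin $\gamma$ by $\tilde O(d\min\{\tau,\sqrt d\}/(\gamma\sqrt m))$. Here $m$ is the sample size and $\tau$ is the effective memory, which equals the sequence length when the recurrent matrix has norm one. We determine how far the numerator can be lowered. Up to a factor $d^{o(1)}$, the answer is
$$\min\{\tau^3\sqrt d,\ \tau d,\ d^{4/3}\}.$$
In particular: (1) For $\tau\le d^{1/4}$, the sample complexity is linear in the width at a given memory; (2) For $d^{1/4}\le\tau\le d^{1/3}$, the existing bound is tight, already for two classes; (3) For longer memory, the optimal bound stops growing at $d^{4/3}$.

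## 1 Introduction

A common way to stabilize an RNN is to keep the spectral norm of its recurrent matrix at most one. Chen, Li and Zhao (2019) give this practice a statistical justification. They prove a margin bound by covering the roughly $d^2$ weights, and they ask whether further structure can reduce its dependence on the network size.

Their argument uses only that the activation is Lipschitz, is bounded, and vanishes at zero. Their default activation, tanh, has more structure: it is nearly linear on small signals, and it removes energy whenever it acts nonlinearly. This leads to two questions.

***Q.1) Must a non-expansive tanh RNN pay for all $d^2$ of its weights?***

***Q.2) What is the statistical price of a longer memory?***

Given inputs $X=(x_1,\dots,x_t)$, a vanilla RNN computes
$$h_s=\tanh(Uh_{s-1}+Wx_s),\qquad h_0=0,\qquad f(X)=Vh_t .$$
We assume $\|U\|_2\le\beta\le1$ and $\|W\|_2,\|V\|_2,\|x_s\|_2\le1$. The *effective memory* is $\tau=1+\beta+\dots+\beta^{t-1}$.

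**Our Contribution.** We answer both questions with matching upper and lower bounds.

**Theorem 1 (informal).** *Consider bounds of the form*
$$\text{test error}\ \le\ \text{empirical ramp risk at margin }\gamma\ +\ \tilde O\Big(\frac{\mathsf{Complexity}}{\gamma\sqrt m}+\sqrt{\frac{\log(1/\delta)}{m}}\Big)$$
*that hold for all such RNNs with at most $d$ classes. Up to a factor $d^{o(1)}$, the smallest possible value of $\mathsf{Complexity}$ is*
$$\mathsf C=\min\{\tau^3\sqrt d,\ \tau d,\ d^{4/3}\}.$$

The exponents have a simple interpretation. A state of norm $R$ spread over $n$ neurons loses about $R^3/n$ of its norm per step, while the input adds at most one. Hence the margin is at most of order $\min\{\tau,d^{1/3}\}$, and a state of norm $\tau$ can drive about $\tau^3$ neurons nonlinearly.

We show that a neuron can address a separate record of about $\tau^3$ bits at each of about $\tau$ frequencies, and that every bit can be read with nearly maximal margin. This stores $d\tau^4$ bits, until the $d^2$ weights run out. Our upper bound shows that no construction does substantially better.

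**Comparison with Existing Results.** Table 1 compares the numerators.

*Table 1: $\mathsf{Complexity}$ for $\|U\|_2\le1$, up to subpolynomial factors.*

| Memory | Chen et al. (2019), upper bound | This paper, upper and lower bound |
|---|---|---|
| $\tau\le d^{1/4}$ | $\tau d$ | $\tau^3\sqrt d$ |
| $d^{1/4}\le\tau\le d^{1/3}$ | $\tau d$ | $\tau d$ |
| $\tau\ge d^{1/3}$ | $d\min\{\tau,\sqrt d\}$ | $d^{4/3}$ |

The earlier bound of Zhang et al. (2018) has numerator $dt^2$. Tu et al. (2020) work with other norms. Cheng et al. (2024) add Frobenius constraints and retain the factor $d$. Their stated decay $\log m/m$ is ruled out by Theorem 3 for unit-norm inputs, so we compare numerators only. The RNN lower bounds of Koiran and Sontag (1998) and Fathollah Pour and Ashtiani (2023) do not constrain spectral norms.

For feedforward networks with bounded spectral norms, width-dependent lower bounds are known with many outputs (Golowich et al., 2018), with inputs of norm $\sqrt d$ (Daniely and Granot, 2019), or with a nonsmooth activation (Vardi et al., 2022). The last paper also shows that enough smoothness removes the width dependence for one hidden layer. Our main lower bound has two classes, unit inputs and a smooth activation.

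Closest in spirit to our upper bound are the random compressions of Daniely and Granot (2019) and Shamir (2026). The latter also charges errors to the norm lost in each layer. Both give sample complexity of order $d^2$ when only spectral norms are controlled.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the entrywise product, and $\mathbf 1$ for an all-ones vector. The letter $C$ denotes absolute constants. Put $\phi(u)=u-\tanh u$. Since $\phi'=\tanh^2$, we have $|\phi(u)|\le|u|^3$, $|\phi(u)-u^3/3|\le|u|^5$, and
$$\phi(u)-\phi(u')=\varsigma\,(u-u')\quad\text{for some}\quad 0\le\varsigma\le\min\{1,\ \tanh^2u+\tanh^2u'\}.\tag{1}$$

## 2 Generalization of Non-Expansive RNNs

We work under two assumptions.

**Assumption 1.** The inputs satisfy $x_s\in\mathbb R^d$ and $\|x_s\|\le1$.

**Assumption 2.** We have $U,W\in\mathbb R^{d\times d}$ and $V\in\mathbb R^{d_y\times d}$ with $2\le d_y\le d$. Moreover, $\|U\|\le\beta\le1$ and $\|W\|,\|V\|\le1$.

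Let $\mathcal F_t$ be the resulting class. The margin of $f$ on $(X,z)$ is $\mathcal M=[f(X)]_z-\max_{j\ne z}[f(X)]_j$, and $\tilde z$ is the predicted label. The empirical ramp risk $\hat{\mathcal R}_\gamma(f)$ is the average of $\min\{1,\max\{0,1-\mathcal M/\gamma\}\}$ over $m$ i.i.d. labeled sequences. Put
$$\lambda=\min\{\tau,d^{1/3}\},\qquad\text{so that}\qquad \mathsf C=\lambda\sqrt{d\min\{d,\lambda^4\}}.$$

**Theorem 2.** *Let Assumptions 1–2 hold, and fix $\gamma>0$ and any data distribution. With probability at least $1-\delta$, every $f\in\mathcal F_t$ satisfies*
$$\mathbb P(\tilde z\ne z)\le\hat{\mathcal R}_\gamma(f)+\frac{C\,\mathsf C\log^6(2dm)}{\gamma\sqrt m}+3\sqrt{\frac{\log(2/\delta)}{2m}}.$$

**Theorem 3.** *For each $\alpha\in(0,1/3]$ there is a constant $C_\alpha$ with the following property. Suppose $d\ge C_\alpha$, $\tau\ge d^\alpha$ and $d_y=2$. Put*
$$\Xi=\exp\big(C_\alpha(\log d)^{2/3}\log\log d\big),\qquad\gamma=\lambda/\Xi .$$

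*(i) There are $N\ge d\min\{d,\lambda^4\}/\Xi$ sequences satisfying Assumption 1 on which every labeling is realized by some $f\in\mathcal F_t$ with margin at least $\gamma$.*

*(ii) There is a distribution such that, for every $m\ge N$, with probability at least $1-e^{-N/32}$ some $f\in\mathcal F_t$ satisfies*
$$\mathbb P(\tilde z\ne z)-\hat{\mathcal R}_\gamma(f)\ \ge\ \frac18\sqrt{\frac Nm}\ \ge\ \frac{\mathsf C}{8\,\Xi^{3/2}\,\gamma\sqrt m}.$$

**Remark 1.** The range $\tau<d^\alpha$ is covered by a simple example with $d$ classes, in the spirit of Golowich et al. (2018). Take $U=0$ and $V=I$, and let $W$ send $e_j$ to either $e_{2j-1}$ or $e_{2j}$ for $j\le d/2$. Each of the $\lfloor d/2\rfloor$ inputs $x_t=e_j$ then has two freely selectable labels, with margin $\tanh1$. The proof of (ii) forces $\mathsf{Complexity}=\Omega(\sqrt d)=\Omega(\mathsf C d^{-3\alpha})$. Since $\alpha$ is arbitrary, Theorem 1 follows.

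Part (i) also limits every learning algorithm. On a shattered set, the labels seen carry no information about the others, so $\Omega(N)$ samples are needed even for data separable with margin $\gamma$.

## 3 Proof of the Upper Bound

The proof has three steps: we bound the state, compress the linear part of the network, and show that the compressed description determines the output. The lemmas are proved in Appendix A.

**Lemma 1.** *We have $\|h_s\|\le2\lambda$ for $s\le t$. Resetting the state to zero at time $t-L$ changes $h_t$ by at most $\min\{2\lambda\beta^L,\ 3\sqrt d\,L^{-1/4}\}$.*

The cube root is the familiar response of a critical oscillator with cubic damping (Eguíluz et al., 2000).

Now fix $m$ sequences $X_i=(x_{i,s})_{s\le L}$ of length $L$. We use the dilation of Sz.-Nagy (1953). The map
$$\tilde U(w_0,w_1,\dots)=(Uw_0,\ (I-U^\top U)^{1/2}w_0,\ w_1,\dots)$$
is an isometry on square-summable sequences. Put $J_sw=\tilde U^{L-s}(w,0,\dots)$ for $1\le s\le L$. Only the first $L$ blocks can be nonzero, so $J_s\in\mathbb R^{Ld\times d}$, and
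$$J_s^\top J_r=U^{s-r}\qquad(r\le s).\tag{2}$$
The *dictionary* $\Phi$ of a network is the matrix whose columns are all the vectors $J_se_j$, $J_sWx_{i,s}$ and $J_LV^\top e_c$. It has $P=L(d+m)+d_y$ columns, each of norm at most one.

**Lemma 2.** *For $\theta\in(0,1]$, the networks can be partitioned into at most $\exp\big(CdL\theta^{-2}\log^2(2P/\theta)\big)$ parts such that any two dictionaries from the same part satisfy*
$$\big|\,\|\Phi a\|-\|\Phi'a\|\,\big|\le\theta\|a\|_1\qquad\text{for all }a\in\mathbb R^P.\tag{3}$$

**Lemma 3.** *If (3) holds with $\theta\le L^{-3/2}$, then $\max_i\|f(X_i)-f'(X_i)\|_\infty\le C\theta L^{5/2}\log(2L)$.*

Lemma 3 is the main step. It compares two networks whose weights and hidden states may be far apart. Only their nonlinear corrections need to be close, and dissipation bounds these in $\ell_1$ independently of the width.

**Proof of Theorem 2.** Let $\mathcal N(\epsilon)$ be the least size of a partition of $\mathcal F_t$ into parts of diameter at most $\epsilon$ for the distance $\max_i\|f(X_i)-f'(X_i)\|_\infty$. The margin is 2-Lipschitz in $\|\cdot\|_\infty$ and is bounded by $4\lambda$. By contraction and Dudley's integral (Bartlett et al., 2017, Lemma A.5), the empirical Rademacher complexity $\mathfrak R$ of the ramp loss class satisfies
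$$\mathfrak R\le\frac C\gamma\Big(\frac1m+\frac1{\sqrt m}\int_{1/m}^{2\lambda}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\Big).\tag{4}$$
With probability at least $1-\delta$, the generalization gap is at most $2\mathfrak R+3\sqrt{\log(2/\delta)/(2m)}$ (Mohri et al., 2012, Theorem 3.1). Write $l=\log(2dm)$. We bound $\mathcal N$ in two ways.

First, keep only the last $L=\min\{t,(12m)^4d^2\}$ inputs. By Lemma 1, this changes outputs by at most $1/(4m)$. We then cover the weights, as Chen et al. do. For truncated networks,
$$\|h_s-h_s'\|\le\|h_{s-1}-h'_{s-1}\|+L\|U-U'\|+\|W-W'\|,$$
so the output is $L^2$-Lipschitz in each matrix. Volumetric nets give $\log\mathcal N(\epsilon)\le Cd^2l$ for $\epsilon\ge1/m$. Hence $\mathfrak R\le C\lambda d\sqrt l/(\gamma\sqrt m)$.

Second, suppose $\tau\le d^{1/3}$ and take $L=\min\{t,\lceil2\tau\log(8\lambda m)\rceil\}$, so that $\tau\le L\le C\tau l$. If $L<t$, then $\beta^t\le\tau/t<1/2$, which gives $1-\beta\ge1/(2\tau)$. Truncation therefore again costs at most $1/(4m)$. Lemmas 2 and 3 with $\theta=\epsilon/(CL^{5/2}\log(2L))$ give
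$$\log\mathcal N(\epsilon)\le CdL^6l^4/\epsilon^2\le Cd\tau^6l^{10}/\epsilon^2\qquad(1/m\le\epsilon\le2\lambda).$$
By (4), $\mathfrak R\le C\tau^3\sqrt d\,l^6/(\gamma\sqrt m)$. The smaller of the two bounds proves the theorem. ∎

## 4 Proof of the Lower Bound

The network we construct retrieves a codeword from a memory, decodes one bit of it, and routes that bit to the output. This section states the ingredients. Appendix B proves them and assembles the network.

Let $c_0$ be a large integer depending only on $\alpha$, to be fixed later. Throughout, $d$ is sufficiently large in terms of $\alpha$ and $c_0$. Let $\ell$ be the largest integer with $n\Gamma^5\le\lambda^3$, where
$$n=2^{\ell^3},\quad\Gamma=2^{c_0\ell^2},\quad q=2^\ell,\quad\eta=(n\Gamma^2)^{-1/3},\quad R=\sqrt{\eta n},\quad\kappa=\log d .$$
Then $\ell^3\le\log_2d$, and
$$n\ge\lambda^32^{-O(\ell^2)}\ge d^{2\alpha},\qquad\kappa\le q,\qquad\Gamma^4\le n^{1/3}\le1/\eta\le\lambda/\Gamma,\qquad\eta R=1/\Gamma.\tag{5}$$

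A *signal* is a bounded sequence $a=(a_s)_{s\in\mathbb Z}$, with norm $\|a\|_\star=\sup_s\|a_s\|$. We identify $\mathbb C$ with $\mathbb R^2$, so tanh and $\phi$ act separately on real and imaginary parts.

**Definition 1.** A *layer of gain* $g\in\mathbb N$ consists of matrices with $\|U_0\|\le1-\eta$ and $\|E\|,\|F\|\le g$. It maps a signal $a$ to the signal $o$ defined by
$$h_s=\tanh(U_0h_{s-1}+\eta^{3/2}Ea_{s-1}),\qquad o_s=\eta^{-1/2}Fh_s .$$

The recursion is a contraction on signals, so it has a unique solution, and $\|h-h'\|_\star\le\sqrt\eta\,g\|a-a'\|_\star$. Thus a layer is $g^2$-Lipschitz and maps zero to zero. Layers of gain $g$ placed side by side form a layer of gain $g$.

In a *cascade*, each layer reads the output of the preceding layer, if any, together with its own block of an external *control* signal $c$. Large gains can be paid for by replicating neurons.

**Lemma 4.** *Consider a cascade with gains $g_0,\dots,g_L$, and put $G=\prod_k2g_k^2$. Suppose its total width is at most $d/G^2$ and its control has dimension at most $d$. For every unit vector $e$ there are weights with $\|U\|\le1-\eta/2$ and $\|W\|,\|v\|\le1$ such that, for every control $c$, the RNN with inputs $x_s=G\eta^{3/2}c_{s-1}$ satisfies*
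$$\big|v^\top h_t-\sqrt\eta\,\langle e,o_t\rangle/G\big|\le\sqrt d\,\exp(-\eta t/2),$$
*where $o$ is the output of the cascade.*

The next lemma multiplies the amplitudes of two oscillations. It is a tanh version of the classical quarter-square multiplier.

**Lemma 5.** *For $\omega\in\mathbb R$ and $\rho\in(0,1]$ there is a layer of width 8 and gain at most $C\rho^{-3}$, called a* multiplier, *with the following property. Suppose its input is $(a_s,b_s,1)\in\mathbb C^2\times\mathbb R$, where $|a_s-ae^{\mathrm i\omega s}|$ and $|b_s-be^{\mathrm i\omega s}|$ are at most $\theta\le1$ for all $s$, and $a,b\in[-1,1]$. Then its real output satisfies $|o_s-ab|\le C(\theta+\rho^2)$ for all $s$.*

The central construction stores $nK^2$ records of length $n$ in only $nK\cdot d^{o(1)}$ neurons. Write $[p]_b$ for the vector in $(\mathbb C^n)^K$ with $p$ in block $b$ and zeros elsewhere, and put $\omega_b=2\pi b/K$.

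**Lemma 6.** *Let $1\le K\le\min\{d/n,\ 1/(\eta\Gamma^4)\}$. For $j\le nK$ and $b\le K$, let keys $p_{jb}$ and values $v_{jb}$ in $\{\pm1\}^n$ satisfy:*

*(a) the two square matrices with rows $(p_{jb})_{b\le K}$ and $(v_{jb})_{b\le K}$ have norm at most $\kappa\sqrt{nK}$;*

*(b) $|\langle p_{jb},p_{j'b}\rangle|$ and $|\langle v_{jb},v_{j'b}\rangle|$ are at most $\kappa\sqrt n$ whenever $j\ne j'$.*

*Then there is a layer of width at most $6nK\Gamma$ and gain 3, called a* memory, *that for every $(j,b)$ maps the signal $e^{\mathrm i\omega_b(s+1)}[p_{jb}]_b$ to within $\sqrt{n/\Gamma}$ of $e^{\mathrm i\omega_bs}[v_{jb}]_b$ in $\|\cdot\|_\star$.*

The key saturates one pair of neurons. The energy absorbed there pushes on all $K$ values attached to that pair, but only the value at the driving frequency builds up.

Reading one coordinate of a value would lose a factor $\sqrt n$ in the margin. We avoid this with the classical local decoding of Reed–Muller codes (see Yekhanin, 2012). Briët, Naor and Regev (2012) previously used locally decodable codes to study Rademacher averages in tensor products. Let $\mathbb V=\mathbb F_q^{\ell^2}$, a set of size $n$.

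**Lemma 7.** *There is $\mathcal I\subset\mathbb V$ with $|\mathcal I|\ge n(2\ell^2)^{-\ell^2}$ such that each $\varepsilon\in\{\pm1\}^{\mathcal I}$ has a codeword $\mathsf f\in\{\pm1\}^{\mathbb V}$ satisfying*
$$\prod_{\mathsf a\in\mathbb F_q\setminus\{0\}}\mathsf f(\mathsf u+\mathsf a\mathsf x)=\varepsilon_{\mathsf u}\qquad\text{for all }\mathsf u\in\mathcal I,\ \mathsf x\in\mathbb V .$$

All $n$ choices of $\mathsf x$ yield the same bit, so computing them in parallel preserves the norm of the signal.

## 5 Discussions and Open Problems

**(I) The remaining gap.** For $\tau\ge d^\alpha$, the bounds differ by a factor $\exp(\tilde O(\log^{2/3}d))$ and by logarithms of $m$. Can the gap be made polylogarithmic?

**(II) Smaller margins.** Theorem 1 concerns bounds proportional to $1/\gamma$, and the lower bound is attained at nearly the largest margin. For $\tau\ge d^{1/4}$, nearly $d^2$ sequences are already shattered there. For $\tau<d^{1/4}$, we have not determined the capacity at each smaller margin.

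**(III) Orthogonality and input dimension.** Theorem 2 includes orthogonal $U$ and low-dimensional inputs. Our lower bound uses a strict contraction and high-dimensional inputs. Does either restriction change the exponents?

## A Proofs in Section 3

### A.1 Proof of Lemma 1

Suppose $|a_j|\le\tanh|w_j|$ for all $j\le d$. Since $\operatorname{artanh}x\ge x+x^3/3$ on $[0,1)$, we have $w_j^2\ge a_j^2+\frac23a_j^4$. By Cauchy–Schwarz,
$$\|a\|^2+\frac2{3d}\|a\|^4\le\|w\|^2.\tag{6}$$

Let $r=\max_{s\le t}\|h_s\|$. The recursion $\|h_s\|\le\beta\|h_{s-1}\|+1$ gives $r\le\tau$. Also, (6) gives $r^2+\frac2{3d}r^4\le(r+1)^2$. If $r\ge1$, this implies $r^3\le9d/2$. Hence $r\le2\lambda$.

The bound $2\lambda\beta^L$ follows by contraction. For the other bound, let $e_k$ be half the difference of the two trajectories, $k$ steps after the reset. Because $\tanh'$ is even and decreasing on $[0,\infty)$, we have $|\tanh u-\tanh u'|\le2\tanh(|u-u'|/2)$. Applying (6) with $w=Ue_{k-1}$ gives
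$$\|e_k\|^2+\frac2{3d}\|e_k\|^4\le\|e_{k-1}\|^2 .$$
The norms are nonincreasing, so summing yields $\frac{2L}{3d}\|e_L\|^4\le\|e_0\|^2\le d$. ∎

### A.2 Proof of Lemma 2

We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $\mathsf G$ has $k$ independent standard Gaussian rows, $\mathsf g$ is a standard Gaussian vector, and $\mathcal T$ is bounded, then
$$\mathbb E\sup_{w\in\mathcal T}\big|\|\mathsf Gw\|-\sqrt k\|w\|\big|\le C\,\mathbb E\sup_{w\in\mathcal T}|\langle\mathsf g,w\rangle| .$$
For $\mathcal T=\{\Phi a:\|a\|_1\le1\}$, the right side is at most $C\sqrt{\log(2P)}$. Take $k=\lceil C\theta^{-2}\log(2P)\rceil$. Every network then has a matrix $S$ with $k$ rows such that
$$\big|\|S\Phi a\|-\|\Phi a\|\big|\le\tfrac\theta4\|a\|_1\qquad\text{for all }a.$$

In particular, the columns of $SJ_s$ have norm at most 2. So the $2L+1$ matrices $SJ_s$, $SJ_sW$ and $SJ_LV^\top$ have Frobenius norm at most $2\sqrt d$. Round each to a fixed Frobenius $\theta/4$-net of size at most $(1+16\sqrt d/\theta)^{kd}$, and group networks by their rounded matrices. The number of groups is as claimed.

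Within a group, corresponding columns of $S\Phi$ and $S'\Phi'$ differ by at most $\theta/2$. The triangle inequality gives (3). ∎

### A.3 Proof of Lemma 3

Put $\nu=L^{3/2}$, so that $\theta\nu\le1$. Define
$$\mathcal B(a,b)=\langle\Phi'a,\Phi'b\rangle-\langle\Phi a,\Phi b\rangle,\qquad|a|_\Phi=\|\Phi a\|+\|\Phi'a\| .$$
By (3), $|\mathcal B(a,a)|\le\theta\|a\|_1|a|_\Phi$. Rescaling to $|a|_\Phi=|b|_\Phi=1$ and polarizing gives
$$|\mathcal B(a,b)|\le\theta\big(\|a\|_1|b|_\Phi+|a|_\Phi\|b\|_1\big).\tag{7}$$
If either seminorm is zero, then $\mathcal B(a,b)=0$ and (7) still holds.

**Step 1: one trajectory.** Fix a sample sequence. Let $u_s=Uh_{s-1}+Wx_s$ and $\xi_s=\phi(u_s)$, so that $h_s=u_s-\xi_s$. We also regard $\xi_s$ as a vector in $\mathbb R^P$ supported on the columns of $J_s$. Let $\iota_s\in\mathbb R^P$ be the basis vector selecting the column $J_sWx_s$.

For $1\le s\le L+1$, put $b_s=\iota_s-\xi_{s-1}$, with $\xi_0=\iota_{L+1}=0$. For an interval $I$, write $b_I=\sum_{s\in I}b_s$. Let $g_s=\Phi b_{[1,s]}$. Unrolling the recursion and using (2),
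$$u_s=J_s^\top g_s,\qquad h_L=J_L^\top g_{L+1}.$$

By (1), $\|\xi_s\|^2\le\langle\xi_s,u_s\rangle$. Therefore
$$\|g_s-J_s\xi_s\|^2\le\|g_s\|^2-\langle\xi_s,u_s\rangle .$$
The vector $g_{s+1}$ is obtained from $g_s-J_s\xi_s$ by adding $\Phi\iota_{s+1}$, which has norm at most one. It follows that $\|g_s\|\le\min\{s,L\}$ and, by telescoping, that $\sum_s\langle\xi_s,u_s\rangle\le\sum_{s\le L}(2s-1)=L^2$.

Using (1) with $u'=0$, Cauchy–Schwarz and $\|h_s\|\le L$, we get
$$\sum_s\|\xi_s\|_1\le\Big(\sum_s\|h_s\|^2\Big)^{1/2}\Big(\sum_s\langle\xi_s,u_s\rangle\Big)^{1/2}\le\nu L .$$
Also $\|\Phi b_I\|\le2L$ for every interval $I$. Together with (3), this yields
$$\sum_s\|b_s\|_1\le2\nu L,\qquad|b_I|_\Phi\le6L.\tag{8}$$

**Step 2: two trajectories.** Put $\Delta_s=\xi_s'-\xi_s$ and $D_s=\langle\Delta_s,u_s'-u_s\rangle$. By (1), $D_s\ge\|\Delta_s\|^2=\|\Phi'\Delta_s\|^2$. Since $g_s'=\Phi'(b_{[1,s]}-\Delta_{[1,s-1]})$,
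$$D_s=\mathcal B(\Delta_s,b_{[1,s]})-\langle\Phi'\Delta_s,\Phi'\Delta_{[1,s-1]}\rangle .$$
Expanding $\|\Phi'\Delta_{[1,s]}\|^2$ and summing over time gives
$$\|\Phi'\Delta_{[1,s]}\|^2+\sum_{r\le s}D_r\le2\sum_{r'\le r\le s}\mathcal B(\Delta_r,b_{r'}).\tag{9}$$

Let $\mathcal E^2$ be the maximum of the left side over $s\le L$. Then $\|\Phi'\Delta_I\|\le2\mathcal E$ for every interval. As in Step 1, (1) and (3) give
$$\sum_s\|\Delta_s\|_1\le\Big(\sum_s(\|h_s\|^2+\|h_s'\|^2)\Big)^{1/2}\Big(\sum_sD_s\Big)^{1/2}\le2\nu\mathcal E,\qquad|\Delta_I|_\Phi\le6\mathcal E.\tag{10}$$

**Step 3: closing the estimate.** As in the Rademacher–Menshov argument, repeated halving splits the triangle $\{r'\le r\le s\}$ into rectangles $I\times I'$. They form at most $1+\lceil\log_2L\rceil$ levels, counting the diagonal. Within a level, the intervals $I$ are disjoint, and so are the intervals $I'$. By (7), (8) and (10), each level satisfies
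$$\sum|\mathcal B(\Delta_I,b_{I'})|\le\theta\,(2\nu\mathcal E\cdot6L+6\mathcal E\cdot2\nu L)=24\,\theta\nu L\,\mathcal E .$$
Substituting into (9) gives $\mathcal E\le C\theta\nu L\log(2L)$.

Finally, let $e\in\mathbb R^P$ select the column $J_LV^\top e_c$. The $c$-th outputs of the two networks differ by
$$\big|\mathcal B(e,b_{[1,L+1]})-\langle\Phi'e,\Phi'\Delta_{[1,L]}\rangle\big|\le\theta(6L+4\nu L)+\mathcal E .$$
This proves the lemma. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 4

Let layer $k$ have matrices $U_k$, $E_k=(E_k',E_k'')$ and $F_k$, where $E_k'$ reads the preceding layer and $E_k''$ reads the control. Put $r_L=1$ and $r_{k-1}=2g_kg_{k-1}r_k$. Then $r_kg_k\le G$.

Use $r_k^2$ copies of layer $k$, which takes at most $d$ neurons in total, and pad with zeros. Each copy reads the average of the copies of layer $k-1$. Thus $U$ has diagonal blocks $I\otimes U_k$ and subdiagonal blocks
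$$\eta\,r_{k-1}^{-2}\big(\mathbf 1_{r_k^2}\mathbf 1_{r_{k-1}^2}^\top\big)\otimes E_k'F_{k-1}.$$
The latter have norm at most $\eta(r_k/r_{k-1})g_kg_{k-1}=\eta/2$, so $\|U\|\le1-\eta/2$.

Let $W$ be block diagonal with blocks $G^{-1}\mathbf 1_{r_k^2}\otimes E_k''$, and let $v=F_L^\top e/G$ on the last layer. Both have norm at most one.

Giving every copy the state of its layer solves the RNN recursion for all $s\in\mathbb Z$. This solution has norm at most $\sqrt d$ at time zero. At time $t$, it is therefore within $(1-\eta/2)^t\sqrt d$ of the solution started from zero. ∎

### B.2 Proof of Lemma 5

Define $Z:\mathbb C\to\mathbb R^4$ by $Zw=(\operatorname{Re}w,-\operatorname{Re}w,\operatorname{Im}w,-\operatorname{Im}w)$. Its range is orthogonal to $\mathbf 1$. Set
$$U_0\mathbf 1=(1-\eta)\mathbf 1,\qquad U_0Zw=(1-\eta)Z(e^{\mathrm i\omega}w),$$
and let $U_0$ vanish on the remaining orthogonal direction.

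Put $w_s=a_s\pm b_s$ and $w=a\pm b$. For each sign, use four neurons with $h_s=\tanh u_s$ and
$$u_s=U_0h_{s-1}+\eta^{3/2}\rho\big(\mathbf 1+Z(e^{\mathrm i\omega}w_{s-1})\big).$$
Since $|w_s|\le4$, contraction gives $\|u\|_\star\le C\rho\sqrt\eta$. Unrolling the recursion,
$$h_s=\tilde u_s-\sum_{j\ge0}U_0^j\phi(u_{s-j}),\qquad\tilde u_s=\rho\sqrt\eta\,(\mathbf 1+Z\tilde w_s),$$
where $\tilde w_s=\eta\sum_{j\ge0}(1-\eta)^je^{\mathrm i\omega(j+1)}w_{s-1-j}$ is within $2\theta$ of $we^{\mathrm i\omega s}$.

Hence $\|u-\tilde u\|_\star\le C\rho^3\sqrt\eta$, and $\phi(u_s)=\tilde u_s^3/3+O(\rho^5\eta^{3/2})$ entrywise. The cubes of the entries of $\mathbf 1+Z\tilde w_s$ sum to $4+6|\tilde w_s|^2$. Using $\mathbf 1^\top U_0=(1-\eta)\mathbf 1^\top$, we obtain
$$\eta^{-1/2}\langle\mathbf 1,h_s\rangle=4\rho-\rho^3\Big(\tfrac43+2w^2+O(\theta+\rho^2)\Big).$$
Subtract the value for the plus sign from the value for the minus sign, and divide by $8\rho^3$. The result is $ab+O(\theta+\rho^2)$. ∎

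### B.3 Proof of Lemma 6

**The layer.** Let $A\in\mathbb R^{nK\times2nK}$ have rows
$$a_j=\sqrt{\eta/n}\,(p_{jc},-v_{jc})_{c\le K}.$$
Then $\|a_j\|^2=2\eta K\le2\Gamma^{-4}$, and (a) gives $\|A\|\le2\kappa\sqrt{\eta K}\le1$. Put $B=(I-A^\top A)^{1/2}$ and $M=2nK\Gamma$. Let $O\in\mathbb R^{M\times2nK}$ be an isometry, chosen below. Then $Q=\binom{A}{OB}$ satisfies $Q^\top Q=I$.

Split $\mathbb C^{2nK}$ into $K$ blocks, each with a key half and a value half. Let $\Pi_1$ extract the key halves and $\Pi_2$ the value halves. Let $\Lambda$ multiply block $c$ by $(1-\eta)e^{\mathrm i\omega_c}$. Take
$$U_0=Q\Lambda Q^\top,\qquad E=Q\Pi_1^\top,\qquad F=3\Pi_2Q^\top .$$
The real width is $2(nK+M)\le6nK\Gamma$.

Fix $(j,b)$, and write $\omega=\omega_b$ and $\hat p=\Pi_1^\top[p_{jb}]_b$. The map $\Psi(w)=Q^\top\tanh(Qw)$ is 1-Lipschitz. The state of the layer is $h_s=\tanh(Qw_s)$, where
$$w_s=\Lambda\Psi(w_{s-1})+\eta^{3/2}e^{\mathrm i\omega s}\hat p,\qquad o_s=3\eta^{-1/2}\Pi_2\Psi(w_s).\tag{11}$$

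**An ideal trajectory.** We first solve (11) with $\Psi$ replaced by $I-a_ja_j^\top$. Put
$$\psi_c=(1-\eta)e^{\mathrm i(\omega_c-\omega)},\qquad\mu_c=\frac{\eta\psi_c}{1-\psi_c},\qquad\vartheta=\frac1{1+2\sum_c\mu_c}.$$
We have $\mu_b=1-\eta$. If $c$ has cyclic distance $k\ge1$ from $b$, then $|\mu_c|\le C\eta K/k$. Thus $\sum_{c\ne b}|\mu_c|\le C\eta K\log(2K)\le\Gamma^{-3}$, and $\vartheta=\frac13+O(\Gamma^{-3})$.

Define $w$ blockwise by
$$w^c=\sqrt\eta\,\big(\hat p^{\,c}-\vartheta\mu_c\,(p_{jc},-v_{jc})\big).$$
Then $a_j^\top w=\eta\sqrt n\,(1-2\vartheta\sum_c\mu_c)=\eta\sqrt n\,\vartheta$. Substitution gives
$$w^c=\psi_c\big(w^c-(a_j^\top w)\,a_j^c\big)+\eta^{3/2}\hat p^{\,c}.$$
So $w_s^*=e^{\mathrm i\omega s}w$ solves the modified recursion. The formula for $w$ and hypothesis (b) give
$$\|w\|\le CR,\qquad\max_{j'\ne j}|a_{j'}^\top w|\le C\eta\kappa,\qquad\big\|3\eta^{-1/2}\Pi_2w-[v_{jb}]_b\big\|\le C\Gamma^{-3}\sqrt n.\tag{12}$$

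The vectors $w$ do not depend on $O$. A coordinate of a uniformly random unit vector in $\mathbb R^M$ exceeds $\kappa/\sqrt M$ in absolute value with probability at most $2e^{-\kappa^2/2}$. There are only polynomially many pairs $(j,b)$ and coordinates. A union bound for a uniformly random $O$, applied to real and imaginary parts, therefore gives one $O$ such that
$$\|OBw\|_\infty\le C\kappa R/\sqrt M\qquad\text{for all }(j,b).$$

**The true trajectory.** We have
$$\Psi(w_s^*)-(I-a_ja_j^\top)w_s^*=a_j\tanh(a_j^\top w_s^*)-\sum_{j'\ne j}a_{j'}\phi(a_{j'}^\top w_s^*)-BO^\top\phi(OBw_s^*).$$
Use the boundedness of tanh for the first term, and $\|\phi(u)\|\le\|u\|_\infty^2\|u\|$ with $\|A\|,\|B\|\le1$ for the other two. Their norms are at most
$$2\Gamma^{-2},\qquad C\eta^2\kappa^2R,\qquad C\kappa^2R^3/M,$$
respectively. Since $\eta R=1/\Gamma$ and $R^3=n/\Gamma$, the sum is at most $C\kappa^2\Gamma^{-2}$.

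The recursion (11) contracts by the factor $1-\eta$. Hence
$$\sup_s\|w_s-w_s^*\|\le C\kappa^2\Gamma^{-2}/\eta=C\kappa^2R/\Gamma .$$
Also $\|a_ja_j^\top w\|\le CR\Gamma^{-4}$, so $\|\Psi(w_s)-w_s^*\|\le C\kappa^2R/\Gamma$. By (11) and (12), the output error is at most $C\kappa^2\sqrt n/\Gamma\le\sqrt{n/\Gamma}$. ∎

### B.4 Proof of Lemma 7

Choose $H\subset\mathbb F_q$ of size $\lfloor q/\ell^2\rfloor\ge q/(2\ell^2)$, and let $\mathcal I=H^{\ell^2}$. By interpolation, there is a polynomial $\mathsf P$ of degree less than $|H|$ in each variable that equals 0 where $\varepsilon=1$ and equals 1 where $\varepsilon=-1$. Its total degree is at most $q-2$.

Since $\sum_{\mathsf a\in\mathbb F_q}\mathsf a^k=0$ for $0\le k\le q-2$, we have $\sum_{\mathsf a}\mathsf P(\mathsf u+\mathsf a\mathsf x)=0$. Choose an additive map $\pi:\mathbb F_q\to\mathbb F_2$ with $\pi(1)=1$. Then $\mathsf f=(-1)^{\pi\circ\mathsf P}$ has the required property. ∎

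### B.5 Proof of Theorem 3

Identify the additive group of $\mathbb V$ with $\mathbb F_2^{\ell^3}$. Let $\chi_{\mathsf u}(\mathsf x)=(-1)^{\mathsf u\cdot\mathsf x}$, and let $\mathsf H=n^{-1/2}(\chi_{\mathsf u}(\mathsf x))_{\mathsf u,\mathsf x}$ be the orthogonal Hadamard matrix. It satisfies
$$\mathsf H(\chi_{\mathsf u}\odot\mathsf Hv)=v(\mathsf u+\cdot).\tag{13}$$

**Step 1: storing the labels.** Put
$$n_c=\lfloor d/(n\Gamma^4)\rfloor\ge1,\qquad K=\min\{n_c,\lfloor1/(\eta\Gamma^4)\rfloor\}\ge1 .$$
We use $\lfloor n_c/K\rfloor$ memories. A *channel* is a memory together with one of its $K$ frequencies, so there are between $n_c/2$ and $n_c$ channels. Each channel holds $nK$ records. A *point* is a record together with some $\mathsf u\in\mathcal I$. By (5), $n/\eta\ge\lambda^42^{-O(\ell^2)}$. The number of points is therefore
$$N_0\ge\tfrac12n_c\,nK\,|\mathcal I|\ge d\min\{d,\lambda^4\}\,2^{-O(\ell^2\log\ell)} .$$

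For each record, draw a key $p$ and a mask $\sigma$ independently and uniformly from $\{\pm1\}^{\mathbb V}$. Given a $\pm1$ labeling of all points, assign each record the value $v=\sigma\odot\mathsf f$, where $\mathsf f$ encodes the labels of its points. Call the labeling *good* if every memory satisfies (a) and (b), and every value satisfies $\|\mathsf Hv\|_\infty\le\kappa$.

For a fixed labeling, all keys and values are independent and uniform. By Hoeffding's inequality, each of the polynomially many scalar conditions fails with probability at most $2e^{-\kappa^2/2}$. A $k\times k$ random sign matrix has norm at most $C\sqrt k$ except with probability $2e^{-k}$ (Vershynin, 2018, Theorem 4.4.5). So each labeling is good with probability at least $3/4$.

Fix keys and masks for which at least $3/4$ of all labelings are good. By the Sauer–Shelah lemma, the good labelings shatter some $N\ge N_0/2$ points. It remains to realize every good labeling, using inputs that do not depend on it.

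**Step 2: the cascade.** Fix a point, with key $p$, mask $\sigma$, value $v$, position $\mathsf u$ and label $\varepsilon$. Call its channel *active*, and let $\omega$ be its frequency. The wiring below is the same for all points, and only the controls vary. Active multipliers receive the constant control 1 required by Lemma 5. Inactive parts receive zero controls and have ideal output zero.

- *Stage 0 (retrieve).* Place the memories side by side. The control is $e^{\mathrm i\omega(s+1)}p$ in the active channel. The ideal output there is $e^{\mathrm i\omega s}v$.

- *Stage 1 (modulate).* Each channel has $n$ multipliers tuned to its frequency. Their first inputs are the channel's output multiplied by $\kappa^{-1}\mathsf H$. Their second inputs are controls, equal to $e^{\mathrm i\omega s}\chi_{\mathsf u}$ in the active channel. The ideal output is the constant signal $\kappa^{-1}\chi_{\mathsf u}\odot\mathsf Hv$.

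- *Stage 2 (decode).* Apply $\kappa\mathsf H$ in each channel, which ideally gives $v(\mathsf u+\cdot)$ by (13). For each $\mathsf x\in\mathbb V$, use a binary tree of frequency-zero multipliers with $q$ leaves and $\ell$ layers. The first $q-1$ leaves read the coordinates $\mathsf a\mathsf x$ for $\mathsf a\ne0$. This wiring has norm at most $\kappa\sqrt q$. The last leaf reads the control $\prod_{\mathsf a\ne0}\sigma(\mathsf u+\mathsf a\mathsf x)$. By Lemma 7, the ideal output is $\varepsilon\mathbf 1\in\mathbb R^n$.

- *Stages $3,\dots,D+2$ (route).* Let $D=\lceil1/(2\alpha)\rceil$, so that $n^D\ge d$. Make the channels the leaves of a tree of depth $D$, with the children of each node indexed by distinct elements $\mathsf y\in\mathbb V$. The active nodes are the ancestors of the active channel. Each node has $n$ frequency-zero multipliers. Their first inputs form the vector $\sum_{\mathsf y}n^{-1}\langle\mathbf 1,o^{\mathsf y}\rangle\chi_{\mathsf y}$, where $o^{\mathsf y}$ is the output of child $\mathsf y$. This wiring has norm at most one. At an active node, the second inputs are the control $\chi_{\mathsf y}$ for its active child $\mathsf y$. The ideal output is again $\varepsilon\mathbf 1$.

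None of the controls depends on the labeling.

**Step 3: accuracy.** Let stage $k\ge1$ use the parameter $\rho_k$ in Lemma 5. Suppose that on its ideal input stage $k$ has error at most $\epsilon_k\sqrt n$ in $\|\cdot\|_\star$, and that it is $L_k$-Lipschitz. Lemmas 5 and 6 allow
$$\epsilon_0=\Gamma^{-1/2};\qquad\epsilon_k=C\rho_k^2,\quad L_k=C\rho_k^{-6}\quad(k\ne0,2);$$
$$\epsilon_2=C^\ell\rho_2^2,\quad L_2=q^3(C\rho_2^{-6})^\ell .$$
The value of $\epsilon_2$ follows by induction up each binary tree, provided $\epsilon_2\le1$. The final error is at most
$$\sqrt n\,\sum_{k=0}^{D+2}\epsilon_k\prod_{k'>k}L_{k'} .$$

Choose the parameters from last to first, so that each summand is at most $1/(2D+6)$. Then $\rho_{D+2},\dots,\rho_3$ depend only on $\alpha$. Next, we can take $\rho_2=2^{-O(\ell)}$ and $\rho_1=2^{-O(\ell^2)}$. Both $\prod_{k\ge1}L_k$ and the number $G$ of Lemma 4 are then $2^{O(\ell^2)}$.

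These implied constants depend on $\alpha$ but not on $c_0$. We can therefore fix $c_0$ so that the summand with $k=0$ also meets its bound and $G\le\sqrt\Gamma$. The output at the root is now within $\sqrt n/2$ of $\varepsilon\mathbf 1$.

**Step 4: the constraints.** The total width of the cascade and the dimension of its control are each at most
$$n_c\big(6n\Gamma+8n(q+D)\big)\le7n_cn\Gamma\le d/G^2 .$$
There are $n(q+D)$ active multipliers, so $\|c\|_\star^2\le n+2n(q+D)\le n\Gamma$.

Apply Lemma 4 with $e=\mathbf 1/\sqrt n$, and call the resulting readout vector $v_0$. By (5) and $\tau(1-\beta)\le1$,
$$\|x_s\|\le\Gamma\eta^{3/2}\sqrt n=1,\qquad\|U\|\le1-\frac\Gamma{2\lambda}\le1-\frac1\tau\le\beta .$$
Since $\eta t\ge\eta\lambda\ge\Gamma$,
$$\varepsilon\,v_0^\top h_t\ge\frac R{2G}-\sqrt d\,e^{-\Gamma/2}\ge\frac R{4G}\ge\lambda\,2^{-O(\ell^2)} .$$
Let $V$ have rows $v_0/\sqrt2$ and $-v_0/\sqrt2$. Then $\|V\|\le1$ and the margin is $\sqrt2\,\varepsilon v_0^\top h_t$. As $\ell^3\le\log_2d$, this proves (i).

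**Step 5: the generalization gap.** Draw $X$ uniformly from the $N$ shattered sequences, with an independent uniform label. Every predictor has test error $1/2$.

Let $S_j$ be the sum of the $\pm1$ labels observed at sequence $j$, and let $Y=\sum_j|S_j|$. A network that realizes the majority labels with margin $\gamma$ has $\hat{\mathcal R}_\gamma\le\frac12-\frac Y{2m}$.

With $\mu=m/N\ge1$, we have $\mathbb ES_j^2=\mu$ and $\mathbb ES_j^4\le4\mu^2$. Hölder's inequality gives $\mathbb E|S_j|\ge\sqrt\mu/2$, so $\mathbb EY\ge\sqrt{mN}/2$. Changing one sample changes $Y$ by at most 2. By McDiarmid's inequality, $Y\ge\sqrt{mN}/4$ with probability at least $1-e^{-N/32}$.

This gives the first inequality in (ii). The second follows from $\gamma\sqrt N\ge\mathsf C/\Xi^{3/2}$. ∎
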